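\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\ddt}{\frac{\mathrm d}{\mathrm dt}}

\title{A Short Convergence Proof for Tikhonov-Regularized Dynamics and Inexact Algorithms for Nonlinear Saddle-Point Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we simplify the convergence analysis of a second-order primal--dual system with damping $\alpha/t$ and Tikhonov coefficient $c/t^2$. Li and Xiao proved that its trajectories converge in norm to the minimum-norm saddle point, with velocity $o(t^{-1})$, residual $O(t^{-2})$ and gap $o(t^{-2})$. We obtain their full theorem, together with global existence, from two differential inequalities. The first compares the trajectory with the Tikhonov path and gives strong convergence directly. The second then gives the rates. No preliminary decay estimate, weak cluster point or case distinction is needed. The same two steps prove their theorem on the associated inexact algorithm, and show that its smallness condition on the relative error can be dropped.

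\medskip\noindent\textbf{Keywords.} Convex--concave saddle-point problems, Tikhonov path, minimum-norm saddle point, convergence rates, relative error criterion
\end{abstract}

\section{Introduction}

Let $\mathcal H=\mathcal X\times\mathcal Y$ be the product of two real Hilbert spaces, with points written as $z=(x,y)$. We are concerned with the problem
\begin{equation}\label{eq:problem}
\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\mathcal L(x,y),
\qquad \mathcal L(x,y)=f(x)+\Psi(x,y)-g(y).
\end{equation}
Its set of saddle points is denoted by $\mathcal S$. Our standing hypothesis is the following consequence of \cite[Assumption 1.1]{LX}.

\begin{assumption}\label{ass}
The function $\mathcal L$ is continuously Fr\'echet differentiable, convex in $x$ and concave in $y$. The map $F=(\nabla_x\mathcal L,-\nabla_y\mathcal L)$ is locally Lipschitz on $\mathcal H$, and $\mathcal S\ne\emptyset$.
\end{assumption}

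The gradient inequalities in the two variables add up to
\[
\mathcal L(x,y')-\mathcal L(x',y)\le\langle F(z),z-z'\rangle,
\qquad z=(x,y),\quad z'=(x',y').
\]
Symmetrizing shows that $F$ is monotone. The set $\mathcal S=F^{-1}(0)$ is closed and convex, so it has exactly one point $z^*=(x^*,y^*)$ of least norm. Taking $z'=z^*$ bounds the primal--dual gap in terms of the stationarity residual $\|F(z)\|$:
\begin{equation}\label{eq:gap}
0\le\mathcal L(x,y^*)-\mathcal L(x^*,y)\le\|F(z)\|\,\|z-z^*\|.
\end{equation}

\subsection{Motivation and related works}

A vanishing Tikhonov term is a classical way to steer a monotone flow toward the zero of least norm. For a maximally monotone operator, Cominetti et al.\ \cite{CPS} proved strong convergence of the first-order flow when the coefficient is nonintegrable and has bounded variation. For continuous monotone operators, Bo\c{t} and Nguyen \cite{BN} also obtained rates for the velocity and the residual.

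For second-order systems with damping $\alpha/t$, the coefficient $c/t^2$ is the borderline between fast rates and minimum-norm selection. Li and Xiao \cite{LX} obtained both properties for \eqref{eq:problem}, in continuous time and for an inexact algorithm. To our knowledge, theirs are the only earlier proofs of these two theorems. After two Gronwall estimates for global existence, their argument has five stages: boundedness, big-$O$ rates, identification of the weak cluster points, strong convergence, and little-$o$ rates. The first four stages also appear in \cite{BN}, and Li et al.\ \cite{LHX} follow the same order for convex minimization. The first three are needed because the distance is measured from $z^*$. This leaves a term $\langle z^*,z-z^*\rangle$ in the energy inequality, whose asymptotic sign has to be determined separately.

A well-known alternative is to measure the distance from the Tikhonov path $p(t)$, which solves the regularized problem at time $t$; see Attouch et al.\ \cite{ABCR} and Chen \cite{Chen}. At the critical order, however, the usual bound $\|\dot p(t)\|=O(1/t)$ has the same size as the contraction rate, and it yields only boundedness. A sharper estimate is available. For a convex objective, Shehu \cite[Lemma 2.2]{Shehu} observed that the weighted squared increments of the path are bounded by a telescoping sequence. He combined this with a preliminary bootstrap and a weak compactness argument to analyze an inertial forward--backward method at the critical order. The underlying Hilbert-space inequality goes back to Crandall and Pazy \cite{CP}.

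We show that, for the system and the algorithm of \cite{LX}, this path estimate replaces the first three stages altogether.

\subsection{Main contributions}

\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item We give a short proof of \cite[Theorem 2.2]{LX}, for all parameters and initial data allowed there. One completion of a square shows that the system is a strongly monotone flow with a moving zero. Strong convergence and the rates then take one inequality each. The same two inequalities give global existence.

\item We prove the discrete result \cite[Theorem 3.1]{LX} by the same two steps. We estimate the velocity prescribed by the exact equation instead of the actual increment. This shortens the computation and removes the restriction on the error parameter $\sigma$.

\item With no further work, the proofs give strong convergence for a wider range of damping parameters, and allow error parameters $\sigma_k=o(\sqrt k)$.
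\end{enumerate}

We keep three ideas from \cite{LX}: the first-order formulation, the use of a weighted norm, and the treatment of the leading term in the velocity inequality as a total derivative (compare \cite[Lemma 2.2]{BN}). Our two scalar comparison lemmas are standard variants of theirs. Everything we use from these works is proved below. Apart from basic calculus and local existence for ordinary differential equations, we quote only Minty's theorem \cite{Minty}: \emph{if $F:\mathcal H\to\mathcal H$ is continuous and monotone and $\eta>0$, then $I+\eta F$ is bijective}. Remark~\ref{rem:minty} recalls a short proof of the case we need.

\subsection{Organization}

Section~\ref{sec:cont} treats the dynamical system and contains the estimate for the Tikhonov path. Section~\ref{sec:disc} carries the argument over to the inexact algorithm.

\section{Convergence Analysis of the Dynamical System}\label{sec:cont}

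In terms of $z=(x,y)$, the system of \cite{LX} reads
\begin{equation}\label{eq:flow}
\ddot z+\frac\alpha t\dot z+F(z)+\theta t\ddt F(z)+\frac c{t^2}z=0,
\qquad t\ge t_0>0,
\end{equation}
with
\begin{equation}\label{eq:par}
\alpha>3,\qquad \frac1{\alpha-1}<\theta<\frac12,\qquad c>0.
\end{equation}
A solution is a $C^1$ curve with locally absolutely continuous derivative that satisfies \eqref{eq:flow} almost everywhere. For any $C^1$ curve $z$, the curve $F(z(\cdot))$ is locally Lipschitz. Since $\mathcal H$ is a Hilbert space, it is therefore differentiable almost everywhere.

Both steps of the convergence proof end with the following comparison lemma.

\begin{lemma}\label{lem:comp}
Let $\lambda>0$, and let $E\ge0$ and $M$ be locally absolutely continuous real functions on $[t_0,+\infty)$. Suppose that $M$ has a finite limit, that $\varepsilon(t)\to0$, and that
\[
t\dot E+\lambda E\le t\dot M+\varepsilon(t)\qquad\text{almost everywhere}.
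\]
Then $E(t)\to0$ as $t\to+\infty$.
\end{lemma}

\begin{proof}
Subtracting a constant, we may assume that $M\to0$. Fix $\delta>0$ and put $H=E-M-\delta$. For almost every large $t$, we have $t\dot H+\lambda H\le\varepsilon-\lambda M-\lambda\delta\le0$. Thus $t^\lambda H$ is eventually nonincreasing, which gives $\limsup H\le0$. Hence $\limsup E\le\delta$ for every $\delta>0$.
\end{proof}

As in \cite{LX}, set
\[
a=\theta^{-1}-2,\qquad r=\alpha+1-\theta^{-1},\qquad d=ar-c.
\]
Condition \eqref{eq:par} gives $a>0$ and $r>2$. Until Theorem~\ref{thm:cont}, we use only Assumption~\ref{ass} and the positivity of $a$, $r$ and $c$. On $\mathcal H\times\mathcal H$, define
\begin{align*}
A_t(z,q)&=\bigl(\theta t^2F(z)+rz-q,\ aq-dz\bigr),\\
\langle(z,q),(z',q')\rangle_*&=(ar+c)\langle z,z'\rangle+\langle q,q'\rangle,
\end{align*}
and let $\|\cdot\|_*$ be the corresponding norm. The next proposition identifies \eqref{eq:flow} with a strongly monotone flow.

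\begin{proposition}\label{prop:first}
A curve $z$ solves \eqref{eq:flow} if and only if $u=(z,q)$, where $q=t\dot z+\theta t^2F(z)+rz$, is a $C^1$ solution of
\begin{equation}\label{eq:first}
t\dot u+A_t(u)=0.
\end{equation}
Moreover, there is $\mu>0$ such that, for all $t>0$ and all $u,u'\in\mathcal H\times\mathcal H$,
\begin{equation}\label{eq:mono}
\langle A_t(u)-A_t(u'),u-u'\rangle_*\ge\mu\|u-u'\|_*^2.
\end{equation}
\end{proposition}

\begin{proof}
The first component of \eqref{eq:first} is the definition of $q$. For $z\in C^1$, it shows that $q$ is locally absolutely continuous exactly when $\dot z$ is. In that case, the identities $1+r+a=\alpha$ and $(a+2)\theta=1$ give
\[
t\dot q+aq-dz=t^2\Bigl(\ddot z+\frac\alpha t\dot z+F(z)+\theta t\ddt F(z)+\frac c{t^2}z\Bigr)
\]
almost everywhere. If the left side vanishes almost everywhere, then $q$ is $C^1$. This proves the equivalence.

The map $(z,q)\mapsto(\theta t^2F(z),0)$ is monotone for $\langle\cdot,\cdot\rangle_*$. The rest of $A_t$ is linear and independent of $t$, with quadratic form
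\[
(ar+c)\langle rz-q,z\rangle+\langle aq-dz,q\rangle=cr\|z\|^2+a\|q-rz\|^2.
\]
Since $\|q\|\le\|q-rz\|+r\|z\|$, this is at least $\mu\|(z,q)\|_*^2$ for some $\mu>0$.
\end{proof}

We next locate the zero of $A_t$ and estimate how fast it moves. The convergence assertion is classical (see Browder \cite{Browder}), and the computation is that of \cite{CP} and \cite[Lemma 2.2]{Shehu}.

\begin{lemma}\label{lem:path}
For each $t>0$, the operator $A_t$ has a unique zero $P(t)$. The curve $P$ is bounded and locally Lipschitz, and $P(t)\to u^*:=(z^*,\frac daz^*)$ as $t\to+\infty$. Furthermore,
\begin{equation}\label{eq:path}
\tau\|P(t)-P(\tau)\|_*^2\le(t-\tau)\bigl(\|P(t)\|_*^2-\|P(\tau)\|_*^2\bigr),
\qquad 0<\tau<t.
\end{equation}
\end{lemma}

\begin{proof}
The zeros of $A_t$ are the pairs $(p,\frac dap)$ with
\[
F(p)=-\frac{c}{a\theta t^2}\,p.
\]
By Minty's theorem, this equation has exactly one solution $p(t)$. Monotonicity between $p(t)$ and $z^*$ gives $\langle p(t),p(t)-z^*\rangle\le0$, so $\|p(t)\|\le\|z^*\|$. Monotonicity between $p(t)$ and $p(\tau)$ gives $\langle\tau^2p(t)-t^2p(\tau),p(t)-p(\tau)\rangle\le0$, which is the same as
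\begin{equation}\label{eq:CP}
\|p(t)-p(\tau)\|^2\le\frac{t^2-\tau^2}{t^2+\tau^2}\bigl(\|p(t)\|^2-\|p(\tau)\|^2\bigr).
\end{equation}
Thus the bounded function $\|p\|^2$ is nondecreasing, and so it converges. The fraction in \eqref{eq:CP} is at most $1$, so $p(t)$ is Cauchy as $t\to+\infty$. Its limit is a zero of $F$, because $F(p(t))\to0$, and has norm at most $\|z^*\|$. The limit is therefore $z^*$.

The fraction is also at most $(t-\tau)/\tau$. This gives \eqref{eq:path}, since the linear map $p\mapsto(p,\frac dap)$ multiplies all norms by the same constant. It also gives $\|p(t)-p(\tau)\|\le2\|z^*\|(t-\tau)/\tau$, so $P$ is locally Lipschitz.
\end{proof}

The following lemma contains the two inequalities on which the proof rests.

\begin{lemma}\label{lem:two}
For any initial position and velocity, \eqref{eq:flow} has a unique solution on $[t_0,+\infty)$. Along it, the functions
\[
E=\|u-P\|_*^2,\qquad w=t\dot z,\qquad h=dz-aq-2(q-rz)
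\]
satisfy, almost everywhere,
\begin{align}
t\dot E+\mu E&\le\frac t\mu\ddt\|P\|_*^2,\label{eq:pos}\\
t\ddt\|w\|^2+2(r-2)\|w\|^2&\le2\langle h,w\rangle.\label{eq:vel}
\end{align}
\end{lemma}

\begin{proof}
The initial data determine $u(t_0)$. By the Cauchy--Lipschitz theorem, \eqref{eq:first} has a unique maximal solution, defined on some interval $[t_0,T)$.

Dividing \eqref{eq:path} by $(t-\tau)^2$ and letting $\tau\uparrow t$ gives $t\|\dot P\|_*^2\le\ddt\|P\|_*^2$ almost everywhere. Since $A_t(P)=0$, \eqref{eq:mono} and Young's inequality give
\[
t\dot E=-2\langle A_t(u),u-P\rangle_*-2\langle t\dot P,u-P\rangle_*
\le-2\mu E+\mu E+\frac{t^2}\mu\|\dot P\|_*^2.
\]
This proves \eqref{eq:pos}.

The first component of \eqref{eq:first} is
\begin{equation}\label{eq:res}
\theta t^2F(z)=q-rz-w.
\end{equation}
Applying $t\ddt-2$ to both sides and using $t\dot q=dz-aq$, we get
\[
\theta t^3\ddt F(z)=h-(r-2)w-t\dot w.
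\]
Monotonicity of $F$, applied to difference quotients, gives $\langle\ddt F(z),w\rangle\ge0$. Taking the inner product with $2w$ therefore proves \eqref{eq:vel}.

Suppose that $T<+\infty$. By \eqref{eq:pos}, $E-\|P\|_*^2/\mu$ is nonincreasing, so $u$, $h$ and $\dot q$ are bounded on $[t_0,T)$. By \eqref{eq:vel} and Gronwall's inequality, so is $w$. Thus $\dot u$ is bounded and $u$ has a limit at $T$. The solution can be continued from this limit, which contradicts maximality.
\end{proof}

We can now prove the main theorem.

\begin{theorem}[Li and Xiao {\cite[Theorem 2.2 and Corollary 1]{LX}}]\label{thm:cont}
Let Assumption~\ref{ass} and \eqref{eq:par} hold, and let $z=(x,y)$ be any solution of \eqref{eq:flow}. Then $z(t)\to z^*$ strongly as $t\to+\infty$, and
\[
\|\dot x(t)\|+\|\dot y(t)\|=o(t^{-1}),\qquad
\|F(z(t))\|=O(t^{-2}),\qquad
\mathcal L(x(t),y^*)-\mathcal L(x^*,y(t))=o(t^{-2}).
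\]
More precisely, $t^2F(z(t))\to-\frac c{1-2\theta}z^*$ strongly.
\end{theorem}

\begin{proof}
\emph{Step 1: strong convergence.} Since $\|P\|_*^2$ converges, \eqref{eq:pos} and Lemma~\ref{lem:comp} give $E\to0$. Hence $u\to u^*$, and so
\[
z\to z^*,\qquad q-rz\to-\frac caz^*,\qquad h\to h^*:=\frac{2c}az^*.
\]

\emph{Step 2: rates.} In \eqref{eq:vel}, write $h=h^*+(h-h^*)$ and apply Young's inequality to the second part. Since $r>2$ and $w=t\dot z$,
\[
t\ddt\|w\|^2+(r-2)\|w\|^2\le2t\ddt\langle h^*,z\rangle+\frac{\|h-h^*\|^2}{r-2}.
\]
By Step 1, $\langle h^*,z\rangle$ converges and the last term tends to zero. Lemma~\ref{lem:comp} gives $w\to0$, which is the velocity estimate. Now \eqref{eq:res} yields $t^2F(z)\to-\frac c{a\theta}z^*$, where $a\theta=1-2\theta$. The gap estimate follows from \eqref{eq:gap}.
\end{proof}

\begin{remark}\label{rem:minty}
No compactness argument is concealed in the use of Minty's theorem. For locally Lipschitz $F$, it has the following classical proof. Given $v\in\mathcal H$, let $\zeta$ be a maximal solution of $\dot\zeta=v-\zeta-\eta F(\zeta)$. Differentiating and using monotonicity gives $\ddt\|\dot\zeta\|^2\le-2\|\dot\zeta\|^2$. The speed thus decays exponentially, so $\zeta$ is global and converges to a solution of $\zeta+\eta F(\zeta)=v$. Monotonicity makes this solution unique.
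\end{remark}

Because strong convergence is proved before any rate, it needs less damping.

\begin{corollary}\label{cor:wide}
Let Assumption~\ref{ass} hold, and let $\alpha>1$, $\frac1{\alpha+1}<\theta<\frac12$ and $c>0$. Then \eqref{eq:flow} has a unique global solution for all initial data, and this solution converges strongly to $z^*$.
\end{corollary}

\begin{proof}
These conditions give $a,r,c>0$, which is all that Lemma~\ref{lem:two} and Step 1 require.
\end{proof}

\section{The inexact primal--dual algorithm}\label{sec:disc}

We turn to the algorithm of \cite{LX}, written here in the product space. The notation of Section~\ref{sec:cont} remains in force. We write $\Delta$ for the backward difference of a sequence. For example, $\Delta z_k=z_k-z_{k-1}$ and $\Delta\|z_k\|^2=\|z_k\|^2-\|z_{k-1}\|^2$.

\begin{algo}\label{alg}
Fix $s>0$, $\sigma\ge0$ and $z_1,q_1\in\mathcal H$. For $k=2,3,\dots$:
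\begin{enumerate}[label=\textbf{Step \arabic*:},leftmargin=5.5em]
\item Set $q_k=(kq_{k-1}+dz_{k-1})/(k+a)$.
\item Set $\eta_k=\theta s^2k^2/(k+r)$ and $v_k=(kz_{k-1}+q_k)/(k+r)$.
\item Take any $z_k=(x_k,y_k)$ such that
\begin{equation}\label{eq:stop}
\|z_k-v_k+\eta_kF(z_k)\|\le\frac\sigma{k+r}\|z_k-z_{k-1}\|.
\end{equation}
\end{enumerate}
\end{algo}

The exact solution $(I+\eta_kF)^{-1}v_k$ is always an admissible choice of $z_k$. In \cite{LX}, the point $z_{k-1}$ is tested first, and an inner solver is run if it fails the test. Both outcomes satisfy \eqref{eq:stop}, which is the only property of $z_k$ that we use.

By \eqref{eq:res}, the scaled velocity $w$ has two natural discrete versions:
\[
w_k=k\Delta z_k,\qquad \widehat w_k=q_k-rz_k-\theta s^2k^2F(z_k).
\]
After multiplication by $k+r$, the criterion \eqref{eq:stop} becomes
\begin{equation}\label{eq:close}
\|w_k-\widehat w_k\|\le\sigma\|\Delta z_k\|=\frac\sigma k\|w_k\|.
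\end{equation}
The update of $q_k$ reads $k\Delta q_k=dz_{k-1}-aq_k$. Hence $u_k=(z_k,q_k)$ satisfies $k\Delta u_k+A_{sk}(u_k)=(w_k-\widehat w_k,-d\Delta z_k)$, and so
\begin{equation}\label{eq:scheme}
\|k\Delta u_k+A_{sk}(u_k)\|_*\le C\|\Delta u_k\|_*,
\qquad C^2=\sigma^2+\frac{d^2}{ar+c}.
\end{equation}

Lemma~\ref{lem:comp} has the following analogue for sequences.

\begin{lemma}\label{lem:dcomp}
Let $\lambda>0$ and $E_k\ge0$. Suppose that $(M_k)$ converges in $\mathbb R$, that $\varepsilon_k\to0$, and that
\[
k\Delta E_k+\lambda E_k\le k\Delta M_k+\varepsilon_k\qquad\text{for all large }k.
\]
Then $E_k\to0$.
\end{lemma}

\begin{proof}
We may assume that $M_k\to0$. Fix $\delta>0$ and put $H_k=E_k-M_k-\delta$. As in Lemma~\ref{lem:comp}, there is $m$ such that $k\Delta H_k+\lambda H_k\le0$ for $k>m$. Then $H_k\le H_m\prod_{j=m+1}^k(1+\lambda/j)^{-1}$, and the product tends to zero. Hence $\limsup E_k\le\delta$ for every $\delta>0$.
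\end{proof}

The next theorem is due to Li and Xiao \cite[Theorem 3.1 and Corollary 3]{LX} when $0<2\sigma<r-2$.

\begin{theorem}\label{thm:disc}
Let Assumption~\ref{ass} and \eqref{eq:par} hold, and let $(z_k)$ be generated by Algorithm~\ref{alg} with any $s>0$ and any $\sigma\ge0$. Then $z_k\to z^*$ strongly, and
\[
\|\Delta x_k\|+\|\Delta y_k\|=o(k^{-1}),\qquad
\|F(z_k)\|=O(k^{-2}),\qquad
\mathcal L(x_k,y^*)-\mathcal L(x^*,y_k)=o(k^{-2}).
\]
More precisely, $s^2k^2F(z_k)\to-\frac c{1-2\theta}z^*$ strongly.
\end{theorem}

\begin{proof}
\emph{Step 1: strong convergence.} Put $P_k=P(sk)$ and $E_k=\|u_k-P_k\|_*^2$. By \eqref{eq:mono}, \eqref{eq:scheme} and Young's inequality,
\begin{align*}
E_k+\|\Delta u_k\|_*^2-\|u_{k-1}-P_k\|_*^2
&=2\langle\Delta u_k,u_k-P_k\rangle_*\\
&\le-\frac{2\mu}kE_k+\|\Delta u_k\|_*^2+\frac{C^2}{k^2}E_k.
\end{align*}
Cancelling $\|\Delta u_k\|_*^2$ and using Young's inequality again, we obtain
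\[
\Bigl(1+\frac{2\mu}k-\frac{C^2}{k^2}\Bigr)E_k\le\|u_{k-1}-P_k\|_*^2
\le\Bigl(1+\frac\mu{k-1}\Bigr)\Bigl(E_{k-1}+\frac{k-1}\mu\|\Delta P_k\|_*^2\Bigr).
\]
After division by $1+\mu/(k-1)$, the coefficient of $E_k$ is $1+\mu/k+o(1/k)$. Also, $(k-1)\|\Delta P_k\|_*^2\le\Delta\|P_k\|_*^2$ by \eqref{eq:path}. For large $k$, it follows that
\[
k\Delta E_k+\frac\mu2E_k\le\frac k\mu\Delta\|P_k\|_*^2.
\]
Lemma~\ref{lem:dcomp} gives $E_k\to0$, so $u_k\to u^*$.

\emph{Step 2: rates.} Put $\beta_k=2-1/k$ and $h_k=dz_{k-1}-aq_k-\beta_k(q_k-rz_k)$. By Step 1, $h_k\to h^*=\frac{2c}az^*$. Since $(k-1)^2=k(k-\beta_k)$, the definition of $\widehat w_k$ gives
\begin{align*}
\theta s^2k(k-1)^2\bigl(F(z_k)-F(z_{k-1})\bigr)
&=(k-\beta_k)(q_k-rz_k-\widehat w_k)-k(q_{k-1}-rz_{k-1}-\widehat w_{k-1})\\
&=h_k-rw_k+\beta_k\widehat w_k-k\Delta\widehat w_k.
\end{align*}
By monotonicity, the inner product of this vector with $2w_k$ is nonnegative. From \eqref{eq:close}, we have $\|\widehat w_k\|\le(1+\sigma/k)\|w_k\|$ and
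\begin{equation}\label{eq:square}
2\langle\Delta\widehat w_k,w_k\rangle
=\Delta\|\widehat w_k\|^2+\|w_k-\widehat w_{k-1}\|^2-\|w_k-\widehat w_k\|^2
\ge\Delta\|\widehat w_k\|^2-\frac{\sigma^2}{k^2}\|w_k\|^2.
\end{equation}
As $0<\beta_k<2$, we arrive at the discrete form of \eqref{eq:vel}:
\[
k\Delta\|\widehat w_k\|^2+\Bigl(2(r-2)-\frac{4\sigma+\sigma^2}k\Bigr)\|w_k\|^2\le2\langle h_k,w_k\rangle.
\]
The right side is at most $2k\Delta\langle h^*,z_k\rangle+(r-2)\|w_k\|^2+\|h_k-h^*\|^2/(r-2)$. Using $\|\widehat w_k\|\le(1+\sigma/k)\|w_k\|$ once more, we find that, for large $k$,
\[
k\Delta\|\widehat w_k\|^2+\frac{r-2}2\|\widehat w_k\|^2
\le2k\Delta\langle h^*,z_k\rangle+\frac{\|h_k-h^*\|^2}{r-2}.
\]
Lemma~\ref{lem:dcomp} gives $\widehat w_k\to0$. Since $(1-\sigma/k)\|w_k\|\le\|\widehat w_k\|$, we also have $k\Delta z_k\to0$. Finally,
\[
\theta s^2k^2F(z_k)=q_k-rz_k-\widehat w_k\to-\frac caz^*,
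\]
which is the stated limit. The gap estimate follows from \eqref{eq:gap}.
\end{proof}

The error parameter may even grow along the iteration.

\begin{corollary}
Theorem~\ref{thm:disc} remains true if $\sigma$ in \eqref{eq:stop} is replaced by numbers $\sigma_k\ge0$ with $\sigma_k=o(\sqrt k)$.
\end{corollary}

\begin{proof}
The estimates at index $k$ use \eqref{eq:stop} only at that index. They require only that $C^2/k\to0$ and $(4\sigma+\sigma^2)/k\to0$, and both limits still hold with $\sigma=\sigma_k$.
\end{proof}

\begin{remark}
In \cite{LX}, the velocity energy is built on $\|w_k\|^2$. The errors at steps $k-1$ and $k$ then each use up an amount $\sigma$ of the damping $r-2$, which leads to the condition $2\sigma<r-2$. With $\|\widehat w_k\|^2$, only the current error appears, and it enters \eqref{eq:square} through its square. This way of absorbing a relative error is familiar from the hybrid proximal methods of Solodov and Svaiter \cite{SS}.
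\end{remark}

\end{document}
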